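\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bY}{\mathbf{Y}}

\title{Adaptive Quantitative Group Testing under Z-Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adaptive quantitative group testing (QGT) in the noisy Z-channel model, where a test counts the defectives in a pool but misses each of them independently with probability $p$.
For fixed $p$ and $k=n^\theta$ defectives among $n$ items, we show that exact recovery with vanishing error probability takes $(1+o(1))\,k\log(n/k)/C(p)$ tests, and that polynomial-time algorithms come within any factor $1+\varepsilon$ of this number.
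The constant $C(p)$ is given by a variational formula, not in closed form.
We prove that it is finite and of order $\log(1/p)$, so no adaptive design recovers the $\log k$ saving of noiseless QGT.
As $p\to0$, our upper and lower bounds match up to an additive constant: $C(p)=\frac12\log\frac1p+\frac12\log\log\frac1p+O(1)$.
Adaptivity lowers the leading constant in the number of tests for every $p$, and no fixed number of stages captures the whole gain: for every $R$, the best $R$-stage algorithms have a strictly larger leading constant once $p$ is small enough.
\end{abstract}

\section{Introduction}
In quantitative group testing (QGT), one looks for $k$ defectives among $n$ items using pooled tests that report counts.
A count can carry about $\frac12\log k$ nats, which is the source of its advantage over a Boolean test.
We ask how much of this advantage survives when defectives can go uncounted, if the tester may choose arbitrary pools and adapt them to earlier outcomes.
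We work in the sublinear regime $k=n^\theta$, with $\theta\in(0,1)$ fixed.

\subsection{Noiseless Model}
With exact counts, the optimal number of tests is $\Theta(k\log(n/k)/\log k)$, whether or not the tests are adaptive.
Djackov~\cite{djackov} proved the non-adaptive lower bound with leading constant $2$.
The optimal order is reached in polynomial time by the adaptive algorithm of Bshouty~\cite{bshouty} and by the non-adaptive scheme of Hahn-Klimroth and M\"uller~\cite{hkm}.
The subject goes back to the coin weighing work of Erd\H{o}s and R\'enyi~\cite{er} and Lindstr\"om~\cite{lindstrom}.

\subsection{Noisy Z-Channel}
In the \emph{noisy Z-channel} model, every defective in a pool is left out of the count with probability $p$, independently across items and tests.
Hahn-Klimroth and Kaaser~\cite{hkk} showed that $O(k\log n)$ non-adaptive tests suffice for fixed $p$.
Li, Sangwan, Li and Mazumdar~\cite{lslm}, whose work is our starting point, analyzed a linear decoder and a least squares estimator (LSE) on the $\Ber(1/2)$ design.
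They also gave a converse of order $k\log(n/k)$ for fixed $p$, which suggests that this noise cancels the whole $\log k$ advantage.

That converse covers non-adaptive designs whose pools typically hold $\Omega(k)$ defectives.
Non-adaptivity matters in its proof.
The channel $s\mapsto\Bin(s,1-p)$ on $\{0,\dots,k\}$ has capacity of order $\log k$, and a fixed pool falls short of this only because its number of defectives is concentrated.
An adaptive tester can select items that are positively correlated given the past, for which concentration fails.
Bounding each test by the channel capacity gives only $\Omega(k\log(n/k)/\log k)$.
To our knowledge, no adaptive lower bound of larger order was known.

\subsection{Adaptive Testing and Feedback}
Adaptive testing is closely related to coding with feedback; see Aldridge~\cite{aldridge} and, for noiseless QGT with two defectives, Florin, Ho and Jiang~\cite{fhj}.
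The defectives act as the users of a multiple-access channel.
Feedback can raise the capacity of such a channel by letting the users cooperate~\cite{gw,cl}, and the general formula for the feedback capacity is multi-letter~\cite{kramer03}.
The main converse tool is the dependence balance method of Hekstra and Willems~\cite{hw}, extended to many users by Kramer and Gastpar~\cite{kg}.

Two results on many users are close to ours.
Lapidoth and Shamai~\cite{ls} showed that the Poisson multiple-access channel without feedback has a throughput that is bounded in the number of users.
For the Gaussian channel with $K$ users, Kramer~\cite{kramer02} obtained a feedback gain of about $\frac12\log\log K$, and Sula, Gastpar and Kramer~\cite{sgk} proved that his rate is optimal.
His scheme repeatedly rescales real-valued inputs, an operation that pools do not allow.

In noiseless Boolean group testing, two stages already attain the fully adaptive leading constant~\cite{scarlett}.
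We will see that Z-channel QGT behaves differently.

\subsection{Our Contributions}
Write $L=\log(1/p)$.
Table~\ref{tab:summary} places the following results next to the earlier bounds.
\begin{itemize}
\item
We prove that every adaptive algorithm with error probability at most $1/2$ needs $\Omega(k\log(n/k)/L)$ tests.
The implied constant is absolute, and there is no condition on the pools.
For fixed $p$, the threshold for vanishing error is $k\log(n/k)/C(p)$, where $C(p)$ is a many-user feedback capacity, and it can be approached in polynomial time.
The reduction to $C(p)$ uses standard coding arguments. The main point is that $C(p)$ is finite.
\item
We show that $C(p)=\frac12L+\frac12\log L+O(1)$ as $p\to0$.
The converse combines dependence balance with a new inequality for binomial noise.
The matching scheme uses its tests both to gather information and to prepare strongly correlated pools for later tests.
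\item
We show that, for every fixed $p\in(0,1)$, a five-stage algorithm has a smaller leading constant than every non-adaptive design.
\item
We show that, for small $p$, a limit of $R$ stages costs at least $\frac12\log^{(R)}L-O(1)$ nats per test, where $\log^{(R)}$ is the $R$-fold logarithm.
Hence no fixed number of stages is optimal for all $p$.
\end{itemize}

\noindent\textbf{Organization.}
The model and the constant $C(p)$ are defined in Section~\ref{sec:prelim}.
The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:future} lists open questions, and the Appendix collects auxiliary lemmas.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
\textbf{Setting} & \textbf{Bound} & \textbf{Source} & \textbf{Tests divided by $k\log(n/k)$}\\
\hline
Non-adaptive & Upper & LSE~\cite{lslm} & $O(1/\log L)$ for small $p$\\
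 & Lower & \cite{lslm}, dense pools only & $\Omega(1/L)$\\
 & Lower & Theorems~\ref{thm:threshold}, \ref{thm:stages} & $1/C_1(p)$, strictly above $1/C(p)$\\
\hline
$R$ stages & Lower & Theorems~\ref{thm:threshold}, \ref{thm:stages} & $2/(L+\log L-\log^{(R)}L+O(1))$ for small $p$\\
\hline
Adaptive & Both & Theorems~\ref{thm:threshold}, \ref{thm:capacity} & $1/C(p)=\Theta(1/L)$ for all $p$\\
 & Both & Theorems~\ref{thm:threshold}, \ref{thm:capacity} & $2/(L+\log L+O(1))$ for small $p$\\
\hline
\end{tabular}
\caption{Bounds for the Z-channel with $k=n^\theta$ and vanishing error probability. Here $L=\log(1/p)$, and $n\to\infty$ with $p$ fixed.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic Notations}
Logarithms are natural.
Throughout, $p\in(0,1)$, $q:=1-p$ and $L:=\log(1/p)$.
We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy.
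For a nonnegative random variable $S$ with mean $\mu$, let
\[
\Ent(S):=\E\bigl[S\log(S/\mu)\bigr]=\inf_{g>0}\E\bigl[S\log(S/g)-S+g\bigr],
\]
with $\Ent(0)=0$.
The \emph{total correlation} of $W=(W_1,\dots,W_K)$ is $\sum_iH(W_i)-H(W)\ge0$.

\subsection{Quantitative Group Testing}
The defective set $D\subset[n]$ is uniformly random of known size $k$, and $p$ is known.
Test $t$ is a pool $A_t\subset[n]$, and its outcome is
\[
y_t=\sum_{j\in A_t\cap D}z_{t,j},\qquad z_{t,j}\stackrel{\text{i.i.d.}}{\sim}\Ber(q).
\]
An \emph{adaptive algorithm} chooses each pool from the earlier outcomes and its own randomness.
It makes at most $m$ tests and outputs $\widehat D$.
Its error probability is $P_e:=\Pr(\widehat D\ne D)$.

The algorithm has \emph{$R$ stages} if its tests come in $R$ batches, where the size and the pools of a batch depend on outcomes of earlier batches only.
Non-adaptive designs are the case $R=1$.

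\subsection{Protocols and Capacity}
A \emph{protocol} has $K$ users, who hold independent random variables $W_1,\dots,W_K$ with finite ranges.
Given the outcomes so far, a deterministic rule either stops or selects $\{0,1\}$-valued functions $f_1,\dots,f_K$.
In the latter case the next outcome is
\[
Y\sim\Bin(S,q),\qquad S=\sum_{i=1}^KX_i,\qquad X_i=f_i(W_i),
\]
with fresh noise.
The protocol stops after at most $M$ tests.
Its \emph{rate} is $I(W;\bY)/M$, where $\bY$ is the sequence of outcomes.
Stages are defined as above.
Let
\[
C_R(p):=\sup\{\text{rates of $R$-stage protocols}\},\qquad C(p):=\sup_{R\ge1}C_R(p).
\]
The suprema run over all $K$ and $M$, so it is not clear from the definition that $C(p)<\infty$.

\section{Main Results}\label{sec:main}
\subsection{The adaptive threshold}
The first theorem expresses the number of tests through these capacities, which are positive and finite by Theorems~\ref{thm:capacity} and~\ref{thm:stages}.

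\begin{theorem}[Adaptive Z-channel QGT]\label{thm:threshold}
In the model of Section~\ref{sec:prelim}, we have:
\begin{itemize}
\item
For all $n,k,p$, every adaptive algorithm satisfies
\[
m\ge\frac{(1-P_e)\,k\log\lfloor n/k\rfloor-\log2}{C(p)}.
\]
For an $R$-stage algorithm, $C(p)$ may be replaced by $C_R(p)$.
\item
Fix $p,\theta\in(0,1)$ and $\varepsilon>0$, and let $k=\lfloor n^\theta\rfloor$.
There is a randomized polynomial-time algorithm with $P_e\to0$ and
\[
m\le(1+\varepsilon)\frac{k\log(n/k)}{C(p)},
\]
whose number of stages depends only on $p$ and $\varepsilon$.
For fixed $R$, the same bound with $C_R(p)$ in place of $C(p)$ is achieved in $R+3$ stages.
\end{itemize}
\end{theorem}

\subsection{The value of the capacity}
The central result bounds the information per test independently of the number of defectives, and determines it up to an additive constant when the noise is small.

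\begin{theorem}[Adaptive capacity]\label{thm:capacity}
The capacity $C(p)$ satisfies:
\begin{itemize}
\item
For every $p\in(0,1)$,
\[
\frac12\log\frac1p<C(p)\le\frac2p\log\frac1p.
\]
\item
As $p\to0$,
\[
C(p)=\frac12\log\frac1p+\frac12\log\log\frac1p+O(1).
\]
\end{itemize}
In particular, $C(p)=\Theta(\log(1/p))$ uniformly over $p\in(0,1)$.
\end{theorem}

\subsection{The number of stages}
The last theorem separates non-adaptive, multi-stage and fully adaptive testing.

\begin{theorem}[Limited adaptivity]\label{thm:stages}
The capacities $C_R(p)$ satisfy:
\begin{itemize}
\item
For every $p\in(0,1)$,
\[
C_2(p)>C_1(p)=\max_{\lambda>0}\bigl\{H(\Poi(\lambda))-H(\Poi(p\lambda))\bigr\}>\frac L2.
\]
\item
There are absolute constants $c,p_0>0$ such that, for all $p\le p_0$ and all $R\ge1$ for which $\log^{(R)}L$ is defined,
\[
C_R(p)\le\frac12L+\frac12\log L-\frac12\log^{(R)}L+c.
\]
Consequently, for every $R$ there is $p_R>0$ such that $C_R(p)<C(p)$ for all $p<p_R$.
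\end{itemize}
\end{theorem}

The formula for $C_1(p)$ is a binomial analogue of the many-user limit in~\cite{ls}, and we use it as a benchmark.

\section{Proofs of Theorems \ref{thm:threshold}, \ref{thm:capacity} and \ref{thm:stages}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:threshold}}
\subsubsection{Converse Bound}
\begin{proof}
Draw uniformly random disjoint sets $V_1,\dots,V_k\subset[n]$ of size $\lfloor n/k\rfloor$, and then independent uniform elements $W_i\in V_i$.
By symmetry, $D=\{W_1,\dots,W_k\}$ is a uniform $k$-set.
Condition on the sets $V_i$ and on the randomness of the algorithm.
The algorithm is then a protocol with $f_i(W_i)=\mathbf1\{W_i\in A_t\}$ and with the same number of stages.
So the conditional mutual information between $W$ and the outcomes is at most $mC(p)$, or $mC_R(p)$ for $R$ stages.
By Fano's inequality it is at least $(1-P_e)k\log\lfloor n/k\rfloor-\log2$.
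\end{proof}

\subsubsection{Achievability}
\begin{proof}
Fix $\eta>0$ and an $R$-stage protocol with parameters $K,M$ and rate $\rho>0$.
It suffices to give an algorithm with $R+3$ stages and $(1+\eta+o(1))k\log(n/k)/\rho$ tests.
Let $h=\lceil(\log n)^{1/3}\rceil$.

\smallskip
\emph{Step 1: isolation.}
Split $[n]$ at random into $kh$ cells of nearly equal size, and test each cell $h$ times.
At most $k$ cells give a positive outcome.
Arrange them in groups of $K$, dropping fewer than $K$ cells.
Call a group \emph{good} if each of its cells holds exactly one defective.
A given defective shares its cell with probability $O(1/h)$, and its cell is overlooked with probability at most $p^h$.
Hence the expected number of defectives outside good groups is $o(k)$.

\smallskip
\emph{Step 2: coding.}
Let $I_i=I(W_i;\bY,W_1,\dots,W_{i-1})$, so that $\sum_iI_i=M\rho$ by independence.
Put
\[
N=\Bigl\lceil\frac{(1+\eta)\log(n/k)}{M\rho}\Bigr\rceil,\qquad
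Q_i=\bigl\lceil(n/k)^{I_i/(M\rho)}\bigr\rceil\le2e^{NI_i/(1+\eta)}.
\]
Since $\prod_iQ_i\ge n/k$, the items of a cell can be given distinct labels in $[Q_1]\times\dots\times[Q_K]$.

For each group, consider the $K$ cyclic assignments of its cells to the users.
For each assignment and each $i$, draw $Q_i$ codewords of length $N$ whose letters are i.i.d.\ copies of $W_i$.
An item in the cell of user $i$ receives the codeword indexed by the $i$th coordinate of its label.
Now run $N$ copies of the protocol.
In copy $\nu$, an item of that cell joins a pool if the current function $f_i$ equals $1$ at letter $\nu$ of its codeword.
A copy stops if it meets an impossible outcome.
All copies run in parallel, using $R$ stages and at most $kNM$ tests.

In a good group, the letters of the defectives and the outcomes form $N$ independent copies of $(W,\bY)$, and the other codewords are independent of them.
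Decode the users in the order $1,\dots,K$.
If $I_i=0$, then $Q_i=1$ and there is nothing to decode.
Otherwise, output a codeword whose information density with the outcomes and the previously decoded codewords exceeds $\tau_i=NI_i/(1+\eta/2)$.
With the correct earlier codewords, the true one passes with probability $1-o(1)$ by the law of large numbers.
Each other codeword passes with probability at most $e^{-\tau_i}=o(1/Q_i)$ by Markov's inequality.
So a good group recovers all its labels with probability $1-o(1)$.

\smallskip
\emph{Step 3: confirmation.}
Test each of the at most $k$ decoded items alone $h$ times, and confirm it if some outcome is positive.
Confirmed items are certainly defective.
The number $k'$ of remaining defectives is therefore known, and $\E k'=o(k)$.

\smallskip
\emph{Step 4: clean-up.}
If $k'>0$, use pools that contain each unconfirmed item independently with probability $\alpha=1/(2k')$.
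A non-defective item lies in a given pool with outcome $0$ with probability $\alpha(1-q\alpha)^{k'}\ge\alpha/2$.
For a defective item this probability is multiplied by $p/(1-q\alpha)\le2p/(1+p)<1$.
By the Chernoff bound, $O(k'\log n)$ such tests classify all items with probability $1-o(1)$.

\smallskip
By Markov's inequality, Steps 1, 3 and 4 fit into a budget of $o(k\log n)$ tests with probability $1-o(1)$.
The algorithm gives up if they do not.
Since the protocol is fixed, each step takes polynomial time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:capacity}}
The inequality $C(p)>L/2$ follows from the formula for $C_1(p)$, proved in Section~\ref{sec:onestage}.
We prove the other bounds here.

\subsubsection{Converse Bound}
The argument compares two effects of a test.
Its information about all users together grows only logarithmically in $\Ent(S)$.
Its information about single users, summed over the users, grows linearly.
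Over a whole protocol, the second total cannot exceed the first.

\begin{lemma}\label{lem:onetest}
Let $X_1,\dots,X_K$ be arbitrarily dependent bits, $S=\sum_iX_i$, and $Y\sim\Bin(S,q)$ given the bits.
Then, for every $\omega\in(0,1)$,
\begin{align}
I(S;Y)&\le L-q+q\,\Ent(S),\label{eq:lin}\\
I(S;Y)&\le\tfrac12L+\tfrac12\log\bigl(1+\Ent(S)\bigr)+6,\label{eq:log}\\
\sum_{i=1}^KI(X_i;Y)&\ge\omega\,\Ent(S)-\frac{p\,\omega^2}{2q(1-\omega)}.\label{eq:leak}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\mu=\E S>0$.
We have
\[
I(S;Y)\le\E\,\KL\bigl(\Bin(S,q)\,\|\,\Poi(q\mu)\bigr)
=\E\,\KL\bigl(\Bin(S,q)\,\|\,\Poi(qS)\bigr)+q\,\Ent(S),
\]
so \eqref{eq:lin} follows from Lemma~\ref{lem:binomial}(b).

For \eqref{eq:log}, let $v=1+\Ent(S)$ and consider the distribution
\[
Q(y)=Z^{-1}(y+1)^{-1/2}\exp\bigl(-(\sqrt y-\sqrt{q\mu})^2/v\bigr),\qquad y=0,1,\dots
\]
For each integer $j\ge0$, the weights $(y+1)^{-1/2}$ with $j\le\sqrt y<j+1$ sum to at most $3$.
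Hence $Z\le3(3+\sqrt{\pi v})\le15\sqrt v$.
For $S>0$ we have $(\sqrt Y-\sqrt{qS})^2\le(Y-qS)^2/(qS)$, which has conditional mean $p$.
Also $(\sqrt S-\sqrt\mu)^2\le S\log(S/\mu)-S+\mu$.
Together these give $\E(\sqrt Y-\sqrt{q\mu})^2\le2v$, and so
\[
H(Y)\le-\E\log Q(Y)\le\tfrac12\E\log(1+qS)+\tfrac12\log v+\log15+2.
\]
By Lemma~\ref{lem:binomial}(c), $H(Y\mid S)\ge\frac12\E\log(1+pqS)-\frac12\log2$.
Since $(1+qS)/(1+pqS)\le1/p$, subtracting gives \eqref{eq:log}.

For \eqref{eq:leak}, put $a=q\mu(1-\omega)/\omega$ and $T(y)=(1-\omega)(1+y/a)$, so that $\E T(Y)=1$.
By the variational formula for relative entropy,
\[
I(X_i;Y)\ge\Pr(X_i=1)\,\KL\bigl(P_{Y\mid X_i=1}\,\|\,P_Y\bigr)\ge\E[X_i\log T(Y)].
\]
The left side of \eqref{eq:leak} is thus at least $\E[S\log T(Y)]$.
Lemma~\ref{lem:binomial}(a) and the concavity of the logarithm give
\[
\E[\log T(Y)\mid S]\ge\log\Bigl(1-\omega+\omega\,\frac S\mu\cdot\frac a{a+p/2}\Bigr)
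\ge\omega\log\frac S\mu-\frac{\omega p}{2a}.
\]
Multiply by $S$, take expectations, and substitute the value of $a$.
\end{proof}

We now sum over the tests.
For use in Theorem~\ref{thm:stages}, we allow the users to be dependent at the start.

\begin{lemma}\label{lem:budget}
Run the rule of a protocol on a vector $W$ with total correlation $\Phi$, and let $\bar m>0$ be the expected number of tests.
\begin{itemize}
\item[(a)] If $\Phi=0$, then $I(W;\bY)\le\bar m\cdot2L/p$.
\item[(b)] If $p\le1/2$, then $I(W;\bY)\le\bar m\bigl(\frac12L+\frac12\log(1+L+\Phi/\bar m)+O(1)\bigr)$, with an absolute implied constant.
\end{itemize}
\end{lemma}

\begin{proof}
The expected total correlation of $W$ given $\bY$ equals
\begin{equation}\label{eq:balance}
\Phi+I(W;\bY)-\sum_iI(W_i;\bY),
\end{equation}
so this quantity is nonnegative.
This is the dependence balance principle of~\cite{hw}.

Give weight $\Pr(\mathsf h)/\bar m$ to each history $\mathsf h$ after which a test is made.
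These weights sum to $1$.
Let $\bar I$, $\bar J$ and $\bar E$ be the weighted averages of $I(S;Y\mid\mathsf h)$, $\sum_iI(X_i;Y\mid\mathsf h)$ and $\Ent(S\mid\mathsf h)$ for that test.
The chain rule gives $I(W;\bY)=\bar m\bar I$.
Since $X_i$ is a function of $W_i$ and $\mathsf h$, it also gives $\sum_iI(W_i;\bY)\ge\bar m\bar J$.
Hence $\bar J\le\bar I+\Phi/\bar m$, and \eqref{eq:leak} yields
\begin{equation}\label{eq:Ebound}
\omega\bar E\le\bar I+\frac\Phi{\bar m}+\frac{p\,\omega^2}{2q(1-\omega)}.
\end{equation}

For (a), take $\omega=2q/(1+q)$.
Then \eqref{eq:Ebound} reads $q\bar E\le\frac{1+q}2\bar I+q$.
By \eqref{eq:lin}, $\bar I\le L+\frac{1+q}2\bar I$, that is, $\bar I\le2L/p$.

For (b), take $\omega=1/2$, which gives $\bar E\le2\bar I+2\Phi/\bar m+\frac12$.
By \eqref{eq:log} and Jensen's inequality,
\[
\bar I\le\tfrac12L+\tfrac12\log(1+\bar E)+6.
\]
Since $\log(1+\bar E)\le\bar E/2+1$, the two inequalities imply $\bar E\le2L+4\Phi/\bar m+O(1)$.
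Substitute this into the last display.
\end{proof}

With $\Phi=0$ and $\bar m\le M$, Lemma~\ref{lem:budget} gives both upper bounds of Theorem~\ref{thm:capacity}.

\subsubsection{Achievability}
In this part every user holds one fair bit.
A \emph{query} is a sum, over distinct users, of their bits or complemented bits.
It is \emph{narrow} if it involves at most $16$ users.
A \emph{$b$-counter} is a query on $b-1$ users whose value, given the answers to all earlier queries, is uniform on $\{0,\dots,b-1\}$.
A counter has standard deviation of order $b$, whereas $b$ independent users give only $\sqrt b$.

We first build counters from exact answers to narrow queries.
We then show that $\ell$ noisy tests can answer narrow queries with total entropy $\frac\ell2\log\ell-O(\ell)$, and read $\ell$ counters as well.

\begin{lemma}\label{lem:counter}
There is an absolute integer constant $c_1$ with the following property.
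For every power of two $b\ge2$, some adaptive procedure asks at most $c_1b$ narrow queries on fresh users and produces a $b$-counter with probability at least $1/2$.
\end{lemma}

\begin{proof}
An \emph{$s$-bundle} is a set of $s$ bits or complemented bits that, given the answers, all equal one fair bit.
The sum of independent bundles of sizes $1,2,4,\dots,b/2$ is a $b$-counter.
We describe an attempt that uses $O(s)$ queries and yields an $s$-bundle with probability bounded away from $0$.
Repeating each attempt on fresh users until it succeeds costs $O(b)$ queries in expectation, and Markov's inequality then proves the lemma.

Let $\delta,N_0$ be as in Lemma~\ref{lem:cited}(a).
Let $N$ be the least multiple of $16$ with $N\ge\max\{N_0,s/\delta\}$.
Take $N$ users, and query the integer sums given by the $3N/16$ rows of the matrix in that lemma.
The vector of bits is then uniform on the list $\mathcal L$ of consistent words.
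Two words of $\mathcal L$ differ by a binary codeword, so their distance is at least $\delta N$.
There are at most $17^{3N/16}\le2^{N-1}$ possible lists.
Hence $|\mathcal L|\ge2$ with probability at least $1/2$, which we now assume.

By averaging, some coordinate separates at least a fraction $\delta$ of the pairs of distinct words in $\mathcal L$.
Each of its two values then occurs in at least $\delta|\mathcal L|/2$ words.
As long as $|\mathcal L|\ge4/\delta$, query such a coordinate and update the list.
This ends with $2\le|\mathcal L|<4/\delta$.

Continue to query non-constant coordinates until $|\mathcal L|\le2$.
If this decision tree were continued down to single words, it would have a node with exactly two words.
So we stop with $|\mathcal L|=2$ with probability at least $\delta/2$.
The two words are equally likely and differ in at least $s$ coordinates.
Choose $s$ of these, and complement those that equal $1$ in the first word.
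This is an $s$-bundle.
No coordinate is queried twice, so the attempt uses at most $2N$ queries.
\end{proof}

The next lemma is a random coin weighing argument in the style of~\cite{er}.
Matrices that detect integers of different ranges without noise were constructed in~\cite{bshouty}.

\begin{lemma}\label{lem:packing}
There is an absolute constant $c_2$ such that the following holds for large $\ell$.
Let $b\le\log\ell$ and $U\le\ell\log\ell$, and let $\mathcal T\subset\{0,\dots,16\}^U$ satisfy $\log|\mathcal T|\le\frac\ell2\log\ell-c_2\ell$.
Fix $x\in\mathcal X:=\{0,\dots,b-1\}^\ell\times\mathcal T$, and let $G$ be uniform in $\{0,1\}^{\ell\times(\ell+U)}$.
With probability $1-e^{-\Omega(\ell)}$,
\[
\|G(x'-x)\|_1>\ell/100\qquad\text{for all }x'\in\mathcal X\setminus\{x\}.
\]
\end{lemma}

\begin{proof}
Write $x'-x=(\Delta,\Gamma)\in\mathbb Z^\ell\times\mathbb Z^U$, and let $d$ be its number of nonzero entries.
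Let $Q$ be the largest atom of one coordinate of $G(x'-x)$.
The number of points of $\mathbb Z^\ell$ with $1$-norm at most $\ell/100$ is at most $200^{\ell/100}(201/199)^\ell\le1.1^\ell$.
So $x'$ violates the conclusion with probability at most $(1.1Q)^\ell$.
By Lemma~\ref{lem:cited}(b), $Q\le\min\{1/2,d^{-1/2}\}$.

\smallskip
\emph{Case 1: $\Gamma$ has fewer than $\ell$ nonzero entries.}
Then $d<2\ell$.
For each $d$ there are at most $\binom{\ell+U}d(32\log\ell)^d\le(\ell\log^3\ell/d)^d$ differences.
Those with $d\le\ell/\log^2\ell$ contribute at most $e^{o(\ell)}\,0.55^\ell$ to the union bound.
The others contribute at most
\[
2\ell\,(\log\ell)^{10\ell}\Bigl(\frac{1.1\log\ell}{\sqrt\ell}\Bigr)^\ell\le e^{-\ell}.
\]

\emph{Case 2: $\Gamma$ has at least $\ell$ nonzero entries.}
We claim that, for an absolute constant $c$,
\begin{equation}\label{eq:atom}
Q\le\frac c{\max\{\sqrt\ell,\|\Delta\|_2\}}.
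\end{equation}
We already have $Q\le\ell^{-1/2}$, so let $\Delta\ne0$.
Choose $\lceil\ell/16\rceil$ nonzero entries of $\Gamma$ with a common absolute value $g\le16$.
Their contribution $Z_1$ to a coordinate is a translate of $g\cdot\Bin(\lceil\ell/16\rceil,1/2)$.
Hence
\[
\Pr(Z_1=z)\le O(\ell^{-1/2})\exp\bigl(-\Omega((z-\E Z_1)^2/\ell)\bigr).
\]
Partition the line into intervals of length $\sqrt\ell$.
The largest atoms of $Z_1$ in these intervals sum to $O(\ell^{-1/2})$.
Let $Z_2$ be the contribution of $\Delta$.
By the Berry--Esseen theorem, $Z_2$ lies in any given interval of length $\sqrt\ell$ with probability $O((\sqrt\ell+b)/\|\Delta\|_2)$.
So every atom of $Z_1+Z_2$ is $O(1/\|\Delta\|_2)$.
Adding the remaining independent terms cannot increase the largest atom, which proves \eqref{eq:atom}.

Group the vectors $\Delta$ according to $\max\{1,\|\Delta\|_2/\sqrt\ell\}\in[2^j,2^{j+1})$, where $0\le j\le\log_2b$.
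Comparison with the volume of a Euclidean ball shows that group $j$ has at most $(14\cdot2^j)^\ell$ members.
There are at most $|\mathcal T|$ choices of $\Gamma$.
This case therefore contributes at most
\[
|\mathcal T|\sum_j(14\cdot2^j)^\ell\Bigl(\frac{1.1c}{2^j\sqrt\ell}\Bigr)^\ell
\le(1+\log_2b)\bigl(16c\,e^{-c_2}\bigr)^\ell,
\]
which is $e^{-\Omega(\ell)}$ if $c_2$ is large enough.
\end{proof}

\begin{proof}[Proof of the lower bound as $p\to0$]
Let $\ell=\lfloor1/(7000\,pL)\rfloor$.
Let $b$ be the largest power of two with $4c_1b\log17\le\frac14\log\ell$.
Put
\[
T=c_1b,\qquad H_0=\tfrac\ell2\log\ell-(c_2+1)\ell.
\]
Then $\log\ell=L-\log L+O(1)$, $\log\ell\le L$, and $b=\Theta(L)$.

\smallskip
\emph{A strategy with exact answers.}
The strategy runs for $b$ periods of $T$ rounds each.
Every period starts $4\ell T$ copies of the procedure of Lemma~\ref{lem:counter} on fresh users.
A round consists of the following queries:
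\begin{enumerate}
\item the next query of each running copy;
\item $\ell$ unread counters from the previous period, replaced by empty queries where none is available;
\item single fresh bits, as many as bring the entropy of the answers in items 1 and 3, given the realized history, into $[H_0-1,H_0]$.
\end{enumerate}
Item 1 has entropy at most $4\ell T\log17\le\frac\ell4\log\ell\le H_0$, so item 3 is well defined.
Items 1 and 3 contain $U\le4\ell T+H_0/\log2\le\ell\log\ell$ queries, all narrow.
The queries of a round involve disjoint sets of users.
Their answers are independent given the history, because each earlier query concerns a single copy or a single fresh bit.

By Hoeffding's inequality, a period produces at least $\ell T$ counters with probability at least $1-e^{-\ell T/2}$.
The sequence $V$ of all answers is a function of $W$, and the chain rule gives
\begin{equation}\label{eq:HV}
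\frac{H(V)}{bT\ell}\ge\frac{H_0-1}\ell+\Bigl(1-\frac1b\Bigr)\bigl(1-e^{-\ell T/2}\bigr)\log b
\ge\frac12\log\ell+\log b-O(1).
\end{equation}

\emph{Simulating a round with $\ell$ noisy tests.}
Fix a history, and let $x$ be the vector of answers in the next round, with the counters listed first.
Let $\mathcal T$ be the set of values of the other $U$ answers that have conditional probability at least $e^{-H_0-\ell}$.
Then $\mathcal T$ meets the size condition of Lemma~\ref{lem:packing}.
The log-probability of these answers is a sum of $U$ independent terms.
Each term has bounded variance, since an answer takes at most $17$ values.
By Chebyshev's inequality, $x\notin\mathcal X$ with probability $O(U/\ell^2)$.

For each row of $G$, make one test in which the users of the selected queries send their bits, complemented as prescribed, and all other users send $0$.
The vector of sums is $Gx$.
Each sum is at most $\ell b+16U\le17\ell L\le1/(400p)$.
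By the Chernoff bound, at most $\ell/200$ contributions in total are missed in these $\ell$ tests, except with probability $e^{-\Omega(\ell)}$.

Decode to the $x'\in\mathcal X$ of positive conditional probability for which $Gx'$ is closest to the outcomes in the $1$-norm.
By Lemma~\ref{lem:packing}, the error probability averaged over $G$ is $O(\log\ell/\ell)$.
Fix a matrix $G$ that attains this bound for the given history.

\smallskip
\emph{The protocol.}
Run the strategy with decoded answers in place of exact ones.
This is a protocol with $M=bT\ell$ tests.
A union bound over the first incorrect round shows that it recovers $V$ except with probability $O(\log^3\ell/\ell)$.
The logarithm of the number of values of $V$ is $O(M\log\ell)$.
By Fano's inequality, $I(W;\bY)\ge I(V;\bY)\ge H(V)-o(M)$.
With \eqref{eq:HV}, we get
\[
C(p)\ge\tfrac12(L-\log L)+\log L-O(1)=\tfrac12L+\tfrac12\log L-O(1).\qedhere
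\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:stages}}
\subsubsection{One-stage capacity}\label{sec:onestage}
\begin{proof}
Let $\iota_\lambda(s)=\KL(\Bin(s,q)\,\|\,\Poi(q\lambda))$.
For $Y\sim\Bin(S,q)$ we have
\begin{equation}\label{eq:identity}
I(S;Y)=\E\,\iota_\lambda(S)-\KL\bigl(P_Y\,\|\,\Poi(q\lambda)\bigr).
\end{equation}
If $S\sim\Poi(\lambda)$, then $Y\sim\Poi(q\lambda)$ and $S-Y\sim\Poi(p\lambda)$ are independent.
In that case
\[
I(S;Y)=\E\,\iota_\lambda(S)=F(\lambda):=H(\Poi(\lambda))-H(\Poi(p\lambda)).
\]

In a one-stage protocol, $I(W;\bY)$ is at most the sum of $I(S;Y)$ over the tests, and each $S$ is a sum of independent bits.
Such a sum with mean $\lambda$ is dominated by $\Poi(\lambda)$ in the convex order.
By \eqref{eq:identity} and Lemma~\ref{lem:binomial}(d), $I(S;Y)\le\E\,\iota_\lambda(S)\le F(\lambda)$.
Conversely, a single test with $S\sim\Bin(K,\lambda/K)$ has rate tending to $F(\lambda)$ as $K\to\infty$.
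Hence $C_1(p)=\sup_\lambda F(\lambda)$.

Finally, $F(\lambda)\to0$ as $\lambda\to0$, and Lemma~\ref{lem:cited}(c) gives $F(\lambda)=L/2+q/(12p\lambda)+O(\lambda^{-2})$ as $\lambda\to\infty$.
So the supremum is attained and exceeds $L/2$.
\end{proof}

\subsubsection{Two-stage achievability}
We add the same bit $X$ to many otherwise optimal tests.
Given the outcomes, the other users in these tests are less likely to be active if $X=1$.
They become positively correlated, and one further test exploits this.

\begin{proof}
Write $C_1=C_1(p)$, fix a maximizer $\lambda$ of $F$, and let $\iota=\iota_\lambda$.
By \eqref{eq:identity},
\[
\phi(x):=\E\,\iota(\Poi(x))=F(x)+\KL\bigl(\Poi(qx)\,\|\,\Poi(q\lambda)\bigr).
\]
Thus $\phi(\lambda)=C_1$ and $\phi'(\lambda)=0$.
The first two derivatives of $\phi$ are the Poisson means of the first two differences of $\iota$.
With Lemma~\ref{lem:binomial}(d), this gives, for $B\sim\Poi(\lambda)$,
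\begin{equation}\label{eq:stationary}
\E\,\iota(B+1)=\E\,\iota(B)=C_1,\qquad\phi(x)>C_1\quad\text{for }x\ne\lambda.
\end{equation}

\emph{Constants.}
Let $P_0=\Poi(q\lambda)$ and $P_1=P_0*\Ber(q)$, so that $P_1(y)/P_0(y)=p+y/\lambda$.
Define the distribution $\widetilde P(y)\propto(p+y/\lambda)^{1/2}P_1(y)$, and put
\[
a=\E_{\widetilde P}[Y+p\lambda],\qquad
a'=\E_{\widetilde P}\Bigl[\frac Y{Y+p\lambda}\Bigr],\qquad
\lambda'=\lambda\Bigl(1-\frac{a'}a\Bigr)\in(0,\lambda).
\]
Let $\gamma=\phi(\lambda')-C_1>0$, and let $\chi<\infty$ be the chi-squared divergence of $\Poi(q\lambda')$ from $P_0$.
Set $\delta_2=\min\{1,\gamma/(4\chi)\}$, and choose $\delta_1\in(0,\delta_2)$ with
\begin{equation}\label{eq:delta}
\gamma\bigl(\delta_1^{-1/2}-\delta_2^{-1/2}\bigr)>4\pi.
\end{equation}
Let $N$ be large.
Let $\mathcal S$ be the set of $(y_1,\dots,y_N)$ for which the averages of $y_j+p\lambda$ and of $y_j/(y_j+p\lambda)$ are within $N^{-1/3}$ of $a$ and $a'$, respectively.
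Then $\widetilde P^{\otimes N}(\mathcal S)\ge1/2$.
A last parameter $u>0$ will be chosen after $N$.

\smallskip
\emph{The protocol.}
One user holds $X\sim\Ber(\xi)$, where $\xi=u/(1+u)$.
There are also $N+1$ crowds of $K_0$ users.
Each crowd member is \emph{active} with probability $\lambda/K_0$, and independently \emph{marked} with probability $\lambda/(aN)$.
Let $B_j$ be the number of active users in crowd $j$.

The first stage has $N$ tests, with sums $X+B_j$ and outcomes $Y_j$.
Put
\[
\Lambda=\prod_{j=1}^N(p+Y_j/\lambda),\qquad
\mathcal G=\bigl\{(Y_1,\dots,Y_N)\in\mathcal S,\ \delta_1\le u\Lambda\le\delta_2\bigr\}.
\]
The second stage has one test.
On $\mathcal G$, its sum is the number of active marked users in the first $N$ crowds.
Otherwise its sum is $B_{N+1}$.

The mutual information equals the entropy of the outcomes minus the sum of $\E H(\Bin(S,q))$ over the tests.
On integer vectors of fixed dimension with bounded second moments, both terms are uniformly continuous in total variation.
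It therefore suffices to obtain a rate above $C_1$ in the limit $K_0\to\infty$, where the $B_j$ are i.i.d.\ $\Poi(\lambda)$.

\smallskip
\emph{Loss in the first stage.}
Write $\Pr_1$ and $\E_1$ for probability and expectation given $X=1$.
The first $N$ outcomes have density $1-\xi+\xi\Lambda$ with respect to $P_0^{\otimes N}$.
By \eqref{eq:stationary} and the product form of \eqref{eq:identity}, their information is
\[
NC_1-\E\log(1-\xi+\xi\Lambda)\ge NC_1-\xi\,\E_1\log(1+u\Lambda).
\]
Here we used that the conditional mean of the logarithm given $X=0$ is nonpositive, by Jensen's inequality.

\smallskip
\emph{Gain in the second stage.}
Outside $\mathcal G$, the last test has conditional information $C_1$.
Now fix first-stage outcomes in $\mathcal G$.
The posterior odds of $X=1$ are $u\Lambda$, so its posterior probability $\beta$ lies in $[\delta_1/2,\delta_2]$.

Given $X=0$, the total $\sum_{j\le N}B_j$ is distributed as $\sum_jY_j+\Poi(p\lambda N)$.
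Given $X=1$, one subtracts from this independent $\Ber(Y_j/(Y_j+p\lambda))$ variables, which record the tests in which $X$ was counted.
The total divided by $N$ therefore tends in probability to $a$ or $a-a'$, respectively.
So, as $N\to\infty$, the law of the last sum given $X$ tends in total variation to $\Poi(\lambda)$ or $\Poi(\lambda')$, with bounded second moments.
This holds uniformly over $\mathcal S$, and these conditional laws do not depend on $u$.

Apply \eqref{eq:identity} to the mixture $(1-\beta)\Poi(\lambda)+\beta\Poi(\lambda')$, and bound the relative entropy by the chi-squared divergence.
The conditional information of the last test is at least
\[
C_1+\gamma\beta-\chi\beta^2-o(1)\ge C_1+\gamma\beta/2
\]
once $N$ is large, for every $u$.
Fix such an $N$.

\smallskip
\emph{Choice of $u$.}
Since $\E[\beta\mathbf1_{\mathcal G}]=\xi\Pr_1(\mathcal G)$, we have
\[
I(W;\bY)-(N+1)C_1\ge\xi\,\Psi(u),\qquad
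\Psi(u):=\frac\gamma2\Pr\nolimits_1(\mathcal G)-\E_1\log(1+u\Lambda).
\]
The law $\Pr_1$ does not depend on $u$.
Substituting $x=u\Lambda$ and using $\int_0^\infty x^{-3/2}\log(1+x)\,dx=2\pi$, we obtain
\[
\int_0^\infty\Psi(u)\,u^{-3/2}\,du
=\E_1[\Lambda^{1/2}]\Bigl(\gamma\,\widetilde P^{\otimes N}(\mathcal S)\bigl(\delta_1^{-1/2}-\delta_2^{-1/2}\bigr)-2\pi\Bigr).
\]
This is positive by \eqref{eq:delta}.
So $\Psi(u)>0$ for some $u$, and $C_2(p)>C_1(p)$.
\end{proof}

\subsubsection{Converse bound for limited stages}
The idea is that a stage can profit only from dependence that exists when it begins.

\begin{proof}
First consider one batch of $m$ fixed tests, with sums $S_t$ and outcomes $Y_t$, applied to a vector $W$ of total correlation $\Phi$.
Introduce auxiliary outcomes $Y_t'\sim\Bin(S_t,1/2)$ with independent noise.
All outcomes are independent given $W$, so
\[
I(W;\bY)\le I(W;\bY')+I(W;\bY\mid\bY')\le I(W;\bY')+\sum_{t=1}^mI(S_t;Y_t\mid Y_t').
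\]
Lemma~\ref{lem:budget}(b), applied at noise level $1/2$, bounds the first term by $m(\frac12\log(1+\Phi/m)+O(1))$.

For the other terms, let $g=2(Y_t'+1)$.
Then $\E[g\mid S_t]=S_t+2$ and $\E[1/g\mid S_t]\le1/(S_t+1)$.
The variational form of $\Ent$ and Jensen's inequality give
\[
\E\,\Ent(S_t\mid Y_t')\le\E\bigl[S_t\log(S_t/g)-S_t+g\bigr]\le2.
\]
By \eqref{eq:log}, $I(S_t;Y_t\mid Y_t')\le L/2+O(1)$.
Hence, for an absolute constant $c$,
\begin{equation}\label{eq:batch}
I(W;\bY)\le m\Bigl(\frac L2+c\Bigr)+\frac m2\log\Bigl(1+\frac\Phi m\Bigr).
\end{equation}

Now take an $R$-stage protocol.
Let $m_r$ be the expected size of stage $r$, and put $m_{<r}=\sum_{j<r}m_j$ and $\bar m=\sum_rm_r\le M$.
By \eqref{eq:balance}, the expected total correlation before stage $r$ is at most the information gathered so far.
By Lemma~\ref{lem:budget}(b), this is at most $Lm_{<r}$ when $p$ is below an absolute constant.
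Apply \eqref{eq:batch} to each stage conditionally on its past.
Its right side is jointly concave in $(m,\Phi)$ and increasing in $\Phi$, so
\[
I(W;\bY)\le\bar m\Bigl(\frac L2+c\Bigr)+\frac12\sum_{r=1}^Rm_r\log\Bigl(1+\frac{Lm_{<r}}{m_r}\Bigr),
\]
where terms with $m_r=0$ vanish.

It remains to show that, for $L\ge6$, the last sum is at most $\bar m(\log L-\log^{(R)}L)$.
We use induction on $R$.
For $R=1$ both sides are $0$.
For $R\ge2$, put $x=m_{<R}/\bar m$ and $\tau=\log^{(R-1)}L\in(0,\log L]$.
By the induction hypothesis, the sum divided by $\bar m$ is at most
\begin{align*}
x(\log L-\tau)+(1-x)\log\Bigl(1+\frac{Lx}{1-x}\Bigr)
&\le\log L-x\tau+(1-x)\log\frac{x+1/L}{1-x}\\
&\le\log L-x\tau+\log(x+1/L)+\log2\\
&\le\log L-\log\tau+\frac\tau L-1+\log2.
\end{align*}
The second line uses that the binary entropy of $x$ is at most $\log2$.
The third uses $\log z\le z-1$ with $z=\tau(x+1/L)$.
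Since $\tau/L\le(\log L)/L\le1-\log2$, the induction is complete.

This proves the bound on $C_R(p)$.
By Theorem~\ref{thm:capacity}, $C(p)-C_R(p)\ge\frac12\log^{(R)}L-O(1)$, which is positive for fixed $R$ and small $p$.
\end{proof}

\section{Future Directions}\label{sec:future}
We have not found a single-letter formula for $C(p)$.
The constant term as $p\to0$ is open, and so is the slope as $p\to1$, where Theorem~\ref{thm:capacity} places $C(p)/(1-p)$ between $1/2$ and $2+o(1)$.
Our converse at the threshold keeps the error probability away from $0$, but does not show that it tends to $1$.

Theorem~\ref{thm:stages} shows that coming within $O(1)$ nats per test of $C(p)$ takes at least $\log^*(1/p)-O(1)$ stages, while our protocol uses $O(\log^2(1/p))$.
It would be interesting to close this gap, and to decide whether finitely many stages attain $C(p)$ for any $p$.
Finally, our algorithms assume that $p$ is fixed.
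Matching the converse when $p$ decreases polynomially with $n$ would describe the transition to the noiseless model.

\section*{Appendix}
\begin{lemma}\label{lem:binomial}
Let $Y_s\sim\Bin(s,q)$ for integers $s\ge0$.
\begin{itemize}
\item[(a)] For every $a>0$, $\displaystyle\E\log\Bigl(1+\frac{Y_s}a\Bigr)\ge\log\Bigl(1+\frac{qs}{a+p/2}\Bigr)$.
\item[(b)] $\KL(\Bin(s,q)\,\|\,\Poi(qs))\le L-q$.
\item[(c)] $H(Y_s)\ge\frac12\log(1+pqs)-\frac12\log2$.
\item[(d)] For every $\lambda>0$, the sequence $\iota_\lambda(s)=\KL(\Bin(s,q)\,\|\,\Poi(q\lambda))$ is strictly convex.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $x=a+qs$.
By Jensen's inequality,
\[
\E\log(a+Y_{s+1})-\E\log(a+Y_s)=q\,\E\log\Bigl(1+\frac1{a+Y_s}\Bigr)
\ge q\int_x^{x+1}\frac{dz}z\ge\int_{x+p/2}^{x+p/2+q}\frac{dz}z.
\]
The last step holds because the two intervals have the same center and $1/z$ is convex.
Summing these increments gives the claim.

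(b) For $s\ge1$, the divergence equals
\[
\E\log\frac{s!}{(s-Y_s)!\,s^{Y_s}}+sp\log p+sq.
\]
It vanishes at $q=0$.
By Jensen's inequality, its derivative in $q$ is
\[
s\,\E\log\frac{s-Y_{s-1}}{sp}\le s\log\Bigl(1+\frac q{sp}\Bigr)\le\frac q{1-q}.
\]
Integrating gives $L-q$.

(c) For $|z|\le\pi$ we have $|p+qe^{iz}|\le\exp(-2pqz^2/\pi^2)$.
By Fourier inversion, every atom of $Y_s$ is at most $\min\{1,\sqrt{\pi/(8pqs)}\}\le\sqrt{2/(1+pqs)}$.

(d) Up to an affine function of $s$, $\iota_\lambda(s)$ equals $\E\log(Y_s!)-H(Y_s)$.
The increments $q\,\E\log(Y_s+1)$ of the first term are strictly increasing.
Write $Y_s=Z_1+\dots+Z_s$ with i.i.d.\ bits $Z_j$.
Then $H(Y_{s+1})-H(Y_s)=I(Z_1;Y_{s+1})$, which is non-increasing by data processing.
\end{proof}

\begin{lemma}\label{lem:cited}
The following facts hold.
\begin{itemize}
\item[(a)] There are absolute constants $\delta\in(0,1)$ and $N_0\ge16$ such that, for every multiple $N\ge N_0$ of $16$, some binary $(3N/16)\times N$ matrix has $16$ ones in each row and a kernel over $\mathbb F_2$ of minimum distance at least $\delta N$.
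\item[(b)] A linear combination of $d\ge1$ independent fair bits with nonzero real coefficients has no atom larger than $2^{-d}\binom d{\lfloor d/2\rfloor}\le\min\{1/2,d^{-1/2}\}$.
\item[(c)] $H(\Poi(\lambda))=\frac12\log(2\pi e\lambda)-\frac1{12\lambda}+O(\lambda^{-2})$ as $\lambda\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Gallager's theorem on the distance of regular low-density parity-check codes~\cite[Chapter~2]{gallager}, with column weight $3$ and row weight $16$.
Part (b) is due to Erd\H{o}s~\cite{erdos}.
For part (c), see~\cite{eb}.
\end{proof}

\end{document}
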